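# WHEN IDENTIFICATION SUFFICES FOR CONSISTENT ESTIMATION: EXACT CONDITIONS FOR BOUNDED NONLINEAR REGRESSION WITH INDEPENDENT REGRESSORS

Claude

*Autonomous unpublished manuscript*

Generic uniform laws of large numbers turn identification into consistency, at the price of a bound on average Lipschitz constants or a limit on heterogeneity. We determine how much of this price every estimator must pay. The setting is nonlinear regression with a bounded, uniformly identified regression function, Gaussian errors, and independent (possibly fixed) regressors without ties.

We show the following. (1) For bounded Euclidean parameter spaces and a given Lipschitz envelope $B$, all such models can be estimated consistently if and only if no set of regressor values of positive lower frequency receives only $O(\log b)$ expected visits with $B\le b$. (2) If only uniform continuity on a totally bounded parameter space is assumed, the exact condition is a form of recurrence. (3) When either condition holds, one weighted least squares estimator is strongly consistent in the corresponding models. When it fails, one of these models is a cosine regression in which every estimator is inconsistent at almost every parameter value. (4) The recurrence criterion also applies to Gaussian random walk regressors, which satisfy it only in dimensions one and two.

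## 1. INTRODUCTION

Andrews [1] gives conditions under which pointwise laws of large numbers (LLN's) become uniform, and illustrates them with the nonlinear regression

$$Y_t=g(X_t,\theta_0)+U_t,\qquad t\ge1. \tag{1.1}$$

His Assumption W-LIP requires Lipschitz constants $B_t$ in $\theta$ with $\sup_n n^{-1}\sum_{t\le n}EB_t<\infty$. His Assumption TSE-1 requires only uniform continuity in $\theta$, but its part (b) prevents the average marginal distributions from escaping along sets that decrease to the empty set. Related conditions appear in Newey [10] and Pötscher and Prucha [11].

A counterexample to a uniform LLN does not show that such conditions are needed for consistent estimation, since a different estimator might succeed. We therefore ask for the weakest conditions under which identification guarantees that *some* consistent estimator exists. Throughout, $g$ is bounded, and identification means that parameter values a fixed distance apart have regression functions that stay uniformly apart in average mean square. Except where noted, the regressors are independent.

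First, we find the exact replacement for the moment bound in W-LIP when the parameter space is a bounded Euclidean set. It is Assumption NS below. If the regression function may depend on $t$, as the summands in [1] may, it reduces to

$$\liminf_{n\to\infty}\frac1n\sum_{t\le n}E\min\Big\{1,\frac{\log B_t}{t}\Big\}=0,\qquad B_t\ge1. \tag{1.2}$$

If the regression function does not depend on $t$, NS can be much weaker than (1.2), because later observations carry information about regions visited earlier.

Second, we find the exact replacement for TSE-1(b) on totally bounded parameter spaces. If $X_t$ has density $f_t$, it says that the set $\{x:\sum_tf_t(x)<\infty\}$ has lower frequency zero.

Third, both conditions are attained by a weighted least squares (LS) estimator that uses only $g$ and the data. The errors need not have finite variances. Ordinary LS can be inconsistent under the same conditions.

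Fourth, the matching lower bound holds for *every* independent design without ties that violates the condition. It uses Gaussian errors, a scalar parameter, and a regression function that is analytic in that parameter. It applies to all estimators, including those that know the distribution of the regressors.

The closest earlier results are these. Wu [15] shows that a consistent estimator can exist only if $\sum_t(g(X_t,\theta)-g(X_t,\theta'))^2=\infty$ for $\theta\ne\theta'$, and that this suffices for finite parameter spaces. Lev, Peled, and Peres [8] show that it does not suffice for general families of deterministic signals. Van de Geer and Wegkamp [14] characterize consistency of LS through entropy. For fixed regressors, the sufficiency of subexponential Lipschitz constants follows from entropy bounds. That exponentially many candidates can defeat every procedure is familiar from Shannon [12] and from the tree model of Arias-Castro et al. [2]. Li, Tjøstheim, and Gao [9] obtain rates and limit distributions for Harris recurrent regressors, under structural assumptions on $g$. Hanneke [6] uses a pathwise analog of TSE-1(b) to characterize the processes that permit universally consistent inductive learning. To our knowledge, no exact condition on the regressors has been given under which identification implies consistent estimability.

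Section 2 introduces the conditions and proves a weighted uniform LLN. Section 3 gives the estimator, the lower bound, examples, and an extension to dependent regressors.

## 2. A GENERIC WEIGHTED UNIFORM LAW OF LARGE NUMBERS

Let $X_t$ take values in a standard Borel space $\mathcal X$ and have distribution $\mu_t$. All subsets of $\mathcal X$ and functions on $\mathcal X$ are understood to be measurable. Put

$$\Lambda_n=\sum_{t\le n}\mu_t,\qquad \bar\mu_n=\Lambda_n/n,\qquad \Lambda=\sum_{t\ge1}\mu_t,\qquad \mu=\sum_{t\ge1}2^{-t}\mu_t .$$

Thus $\Lambda(A)$ is the expected total number of visits to $A$. The *lower frequency* of $A$ is $\underline\mu(A)=\liminf_n\bar\mu_n(A)$.

**DEFINITION.** *Given $H:\mathcal X\to[1,\infty)$, a set $A$ is $H$-sparse if*

$$\sup_{h\ge1}\Lambda(A\cap\{H\le h\})/h<\infty .$$

For $B:\mathcal X\to[1,\infty)$, write $H_B=1+\log B$. The labels below stand for total boundedness, no sparse set, and recurrence.

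**Assumption BD.** $(\Theta,d)$ is a totally bounded metric space.

**Assumption NS($B$).** Every $H_B$-sparse set has lower frequency zero.

**Assumption REC.** Every set on which $\Lambda$ is $\sigma$-finite has lower frequency zero.

**LEMMA 1.** *(a) REC ⇔ NS($B$) for every $B$. (b) Condition (1.2) with $B_t=B(X_t)$ ⇒ NS($B$). The converse holds if there is a function $\tau$ with $\tau(X_t)=t$ a.s. for all $t$.*

**Comment.** The moment bound in W-LIP implies (1.2). Condition TSE-1(b) for $\{X_t\}$ says that $\limsup_n\bar\mu_n(A_m)\to0$ whenever $A_m\downarrow\emptyset$. It implies REC, because sets of finite $\Lambda$-measure have frequency zero.

**Proof of Lemma 1.** (a) The measure $\Lambda$ is $\sigma$-finite on any sparse set. Conversely, let $A$ be a disjoint union of sets $A_k$, $k\ge1$, with $\Lambda(A_k)<\infty$. Put $H=2^k(1+\Lambda(A_k))$ on $A_k$ and $H=1$ off $A$. Then

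$$\int_A H^{-1}\,d\Lambda\le1, \tag{2.1}$$

so $A$ is $H$-sparse. Take $B=e^{H-1}$.

(b) Suppose that $\Lambda(A\cap\{H_B\le h\})\le Lh$ for $h\ge1$ and that $\underline\mu(A)=c>0$. Then $\bar\mu_n\{H_B>cn/(4L)\}\ge c/2$ for large $n$, so (1.2) fails.

Conversely, let the lower limit in (1.2) be $2c>0$, and put $A=\{\log B\ge c\tau\}$. Since $\min\{1,u\}\le c+1(u\ge c)$, we have $\underline\mu(A)\ge c$. Only dates $t\le h/c$ contribute to $\Lambda(A\cap\{H_B\le h\})$, so $A$ is $H_B$-sparse. ■

Now let $Z_t$ be independent random variables, with $X_t$ a component of $Z_t$. Write $x$ for the corresponding component of $z$. Let $q(z,\theta)$ be measurable in $z$, and put $Q_n(\theta)=n^{-1}\sum_{t\le n}Eq(Z_t,\theta)$. The next assumption concerns domination and continuity.

**Assumption DC.**

(a) $|q(z,\theta)|\le F(z)$ and $|q(z,\theta)-q(z,\theta')|\le F(z)\,\omega(x,d(\theta,\theta'))$, where $\omega(x,y)$ is measurable in $x$, nondecreasing in $y$, and tends to zero as $y\downarrow0$.

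(b) $E(F(Z_t)^\gamma\mid X_t)\le K$ a.s. for all $t$, for constants $\gamma>1$ and $K<\infty$.

(c) $E(q(Z_t,\theta)\mid X_t)=\bar q(X_t,\theta)$ a.s., where $\bar q$ does not depend on $t$.

**THEOREM 1.** *Let $\{Z_t\}$ be independent and let DC hold. Suppose either that*

*(I) $\Theta$ is a bounded subset of a finite-dimensional normed space, $\omega(x,y)=B(x)y$, and NS($B$) holds, or that*

*(II) BD and REC hold.*

*Then there are integers $T_j\ge j$, functions $w_j\ge0$, and probability vectors $(\lambda_{jn}:j\le n\le T_j)$, depending only on $\{\mu_t\}$, $\Theta$, and $\omega$, such that*

$$\sum_{j\ge1}E\sup_{\theta\in\Theta}\Big|\sum_{t\le T_j}w_j(X_t)q(Z_t,\theta)-\sum_{n=j}^{T_j}\lambda_{jn}Q_n(\theta)\Big|<\infty. \tag{2.2}$$

*In particular, the supremum tends to zero a.s.*

**Comments.** 1. A lower bound on $Q_n(\theta)-Q_n(\theta_0)$ for all large $n$ passes to the convex combinations in (2.2). Hence (2.2) can replace a uniform strong LLN in the usual consistency proof for extremum estimators.

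2. The $w_j$ are trimmed importance weights; compare the covariate shift weights of Shimodaira [13]. The main step, Lemma 2, chooses the target distribution by convex separation.

We use four standard inequalities; see [4, Chapters 2, 6, and 11]. Here $e_t$ are independent symmetric signs, independent of everything else.

*Symmetrization.* For independent random functions $V_t$, $E\sup_\theta|\sum_t(V_t-EV_t)|\le2E\sup_\theta|\sum_te_tV_t|$.

*Contraction.* For nonrandom functions $V_t$ and constants $|a_t|\le M$, $E\sup_\theta|\sum_te_ta_tV_t|\le M\,E\sup_\theta|\sum_te_tV_t|$.

*Maximal inequality.* Suppose each of $W_1,\dots,W_N$ is a sum of independent centered variables whose ranges have squared lengths totaling at most $4v$. Then $E\max_i|W_i|\le(2v\log 2N)^{1/2}$.

*Bounded differences.* If a function $W$ of independent variables changes by at most $b_t$ when the $t$th variable changes, then $P(|W-EW|>u)\le2\exp(-2u^2/\sum_tb_t^2)$.

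**LEMMA 2.** *Suppose every $H$-sparse set has lower frequency zero. Let $S_k=\{2^k\le H<2^{k+1}\}$ for $k\ge0$. Given $\epsilon>0$ and $j\ge1$, there are $T\ge j$, a convex combination $\nu$ of $\bar\mu_j,\dots,\bar\mu_T$, a function $w\ge0$, and numbers $s_k\ge0$ such that*

$$w\,d\Lambda_T\le d\nu,\qquad \int w\,d\Lambda_T\ge1-\epsilon,\qquad w\le2^{-k}s_k\ \text{ on }S_k,\qquad \sum_ks_k\le\epsilon .$$

**Proof of Lemma 2.** Let

$$\mathcal K_T=\Big\{a\in L^\infty(\mu):\ 0\le a\le1,\ \int_{S_k}a\,d\Lambda_T\le2^k\ \ \forall k\Big\}.$$

Let $\mathcal F_T$ consist of those $a\in\mathcal K_T$ with $\int a\,d\bar\mu_n\ge\epsilon$ for $j\le n\le T$. These sets are convex and weak* compact, and they decrease with $T$.

If no $\mathcal F_T$ were empty, some $a$ would belong to all of them. The set $A=\{a\ge\epsilon/2\}$ would then satisfy $\underline\mu(A)\ge\epsilon/2$ and $\Lambda(A\cap S_k)\le2^{k+1}/\epsilon$ for all $k$. It would be $H$-sparse, contrary to the hypothesis.

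Fix $T$ with $\mathcal F_T$ empty. The image of $\mathcal K_T$ under $a\mapsto(\int a\,d\bar\mu_n)_{j\le n\le T}$ is compact and convex, and it misses the orthant $\{y:y_n\ge\epsilon\ \forall n\}$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector $\lambda$. With $\nu=\sum_n\lambda_n\bar\mu_n$, we obtain $\int a\,d\nu\le\epsilon$ for all $a\in\mathcal K_T$.

Put $s_k=\sup_{a\in\mathcal K_T}\int_{S_k}a\,d\nu$. The constraints on different $S_k$ do not interact, so $\sum_ks_k\le\epsilon$. Let $f=d\nu/d\Lambda_T$ and $E_k=S_k\cap\{f>2^{-k}s_k\}$. If $\Lambda_T(E_k)\ge2^k$, then $a=2^k1_{E_k}/\Lambda_T(E_k)$ lies in $\mathcal K_T$ and has $\int a\,d\nu>s_k$, which is impossible. Hence $1_{E_k}\in\mathcal K_T$ and $\nu(E_k)\le s_k$. Take $w=0$ on $\bigcup_kE_k$ and $w=f$ elsewhere. ■

**Proof of Theorem 1.** Fix $j$, and put $M=2^j$, $\rho=4^{-j}$, and $\epsilon=16^{-j}$. Let $\mathcal N_i$ be the least number of closed balls of radius $1/i$ that cover $\Theta$. Let $i(x)$ be the least integer $i\ge1$ with $\omega(x,1/i)\le\rho$, and define

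$$H(x)=1+\log\big(i(x)\,\mathcal N_{i(x)}\big).$$

In case (I), $H\le C_jH_B$ for a constant $C_j$, so every $H$-sparse set is $H_B$-sparse. In case (II), $\Lambda$ is $\sigma$-finite on every $H$-sparse set. In both cases Lemma 2 applies, and it supplies $T_j=T$, $w_j=w$, and $(\lambda_{jn})$.

By DC(c), the mean of the weighted sum in (2.2) is $\int\bar q\,w\,d\Lambda_T$, while $\sum_n\lambda_{jn}Q_n=\int\bar q\,d\nu$. These differ by at most $K^{1/\gamma}\epsilon$. It remains to bound the expected supremum of the centered sum. Replacing $q$ by $q1(F\le M)$ changes this by at most $2KM^{1-\gamma}$, by DC(b) and $\int w\,d\Lambda_T\le1$.

Split the truncated sum according to the set $S_k$ that contains $X_t$. Put $\nu_k=\int_{S_k}w\,d\Lambda_T$. Using the largest value of $i(x)$ on $S_k$, we get a net of at most $\exp(2^{k+1})$ points such that each $\theta$ has a net point $\theta'$ with $\omega(x,d(\theta,\theta'))\le\rho$ for all $x\in S_k$. By symmetrization, the maximal inequality, and Jensen's inequality, the $k$th part contributes at most

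$$2M\rho\nu_k+2M\Big(2(2^{k+1}+\log2)\int_{S_k}w^2\,d\Lambda_T\Big)^{1/2}\le2M\rho\nu_k+5M(s_k\nu_k)^{1/2}.$$

By the Cauchy–Schwarz inequality, the sum over $k$ is at most $2M\rho+5M\epsilon^{1/2}=7\cdot2^{-j}$. All three bounds are summable in $j$. ■

## 3. CONSISTENT ESTIMATION IN NONLINEAR REGRESSION

### 3.1. Preliminaries

A *model* is a pair $(\Theta,g)$ in (1.1). An estimator is a sequence of measurable functions of $(X_t,Y_t)_{t\le n}$. It is weakly (strongly) consistent in a model if it converges to $\theta_0$ in probability (a.s.) for every $\theta_0\in\Theta$. Write $X=(X_t)_{t\ge1}$ and

$$D_n(\theta,\theta')=\int\big(g(x,\theta)-g(x,\theta')\big)^2\,d\bar\mu_n(x).$$

The first three assumptions concern the model, the next two the regressors, and the last two the errors.

**Assumption RF.** $g$ is measurable in $x$, $|g|\le1$, and $g(x,\cdot)$ is uniformly continuous for each $x$.

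**Assumption LIP($B$).** $\Theta$ is a bounded subset of a Euclidean space, and $|g(x,\theta)-g(x,\theta')|\le B(x)|\theta-\theta'|$.

**Assumption ID.** $\liminf_n\inf_{d(\theta,\theta')\ge\delta}D_n(\theta,\theta')>0$ for every $\delta>0$.

**Assumption IND.** The $X_t$ are independent. They may be degenerate.

**Assumption NT.** There are no ties: $P(X_s=X_t)=0$ for $s\ne t$.

**Assumption ERR.** Given $X$, the $U_t$ are independent with mean zero, and $E(|U_t|^\gamma\mid X)\le K$ for constants $\gamma>1$ and $K<\infty$.

**Assumption GAUSS.** The $U_t$ are i.i.d. $N(0,1)$ and independent of $X$.

### 3.2. Consistency via Weighted Least Squares

The weights in Theorem 1 depend on the distributions $\mu_t$. In regression, suitable weights can instead be recognized from the sample. For a nonnegative vector $v=(v_1,\dots,v_n)$, define

$$R(v)=E\Big(\sup_\theta\Big|\sum_tv_te_tg(X_t,\theta)\Big|\ \Big|\ X\Big),\qquad \Gamma_i(v)=\inf_{d(\theta,\theta')\ge1/i}\sum_tv_t\big(g(X_t,\theta)-g(X_t,\theta')\big)^2,$$

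reading an empty infimum as 4. The first quantity measures how well the weighted model can fit noise. The second measures how well it separates parameter values. Call $v$ *$i$-good* if

$$\sum_tv_t=1\qquad\text{and}\qquad R(v)<(\Gamma_i(v)/8)^i .$$

Both quantities are continuous in $v$, so if a good vector exists, a rational one of the same length exists.

Let $v^i$ be the first rational $i$-good vector of the shortest possible length, in a fixed enumeration. Let $\tilde\theta_i$ be the first point of a fixed countable dense subset of $\Theta$ at which $\sum_tv^i_t(Y_t-g(X_t,\theta))^2$ is within $\Gamma_i(v^i)/2$ of its infimum. Define $\hat\theta_n=\tilde\theta_i$, where $i\le n$ is the largest index for which $v^i$ exists and has length at most $n$. If there is no such index, let $\hat\theta_n$ be a fixed point of $\Theta$. This estimator uses only the model and the first $n$ observations.

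**LEMMA 3.** *Suppose BD, RF, and ERR hold, and an $i$-good vector exists a.s. for each $i$. Then $\hat\theta_n\to\theta_0$ a.s.*

**Proof of Lemma 3.** Condition on $X$. Put $u=\Gamma_i(v^i)/8\in(0,1/2]$ and $W=\sup_\theta|\sum_tv^i_tU_tg(X_t,\theta)|$. If $d(\tilde\theta_i,\theta_0)\ge1/i$, comparing the sums of squares at $\tilde\theta_i$ and $\theta_0$ gives $8u-4W\le4u$, that is, $W\ge u$.

Symmetrize, truncate $U_t$ at $M=u^{-i/\gamma}$, and apply contraction. This gives

$$E(W\mid X)\le2MR(v^i)+2KM^{1-\gamma}\le2(1+K)u^{i(1-1/\gamma)}.$$

For large $i$, Markov's inequality yields $P(W\ge u\mid X)\le4(1+K)2^{-i(1-1/\gamma)}$. By the Borel–Cantelli lemma, $\tilde\theta_i\to\theta_0$ a.s. The index used by $\hat\theta_n$ tends to infinity a.s. ■

**THEOREM 2.** *Suppose IND, RF, ID, and ERR hold. Then*

*(a) LIP($B$) & NS($B$) ⇒ $\hat\theta_n\to\theta_0$ a.s.*

*(b) BD & REC ⇒ $\hat\theta_n\to\theta_0$ a.s.*

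**Proof of Theorem 2.** Apply Theorem 1 on $\Theta\times\Theta$ with the maximum metric, with $Z_t=(X_t,e_t)$, to the three functions

$$1,\qquad e\,g(x,\theta),\qquad \big(g(x,\theta)-g(x,\theta')\big)^2 .$$

They satisfy DC with $F=8$. For $\omega(x,y)$ take $B(x)y$ in part (a) and the modulus of continuity of $g(x,\cdot)$ in part (b). The same weights serve for all three functions.

Let $v(j)=(w_j(X_t))_{t\le T_j}$. By (2.2) and ID, almost surely $\sum_tv_t(j)\to1$, $R(v(j))\to0$, and $\liminf_j\Gamma_i(v(j))>0$ for each $i$. After normalization, $v(j)$ is therefore $i$-good for large $j$. Apply Lemma 3. ■

**Example 1 (weighting is needed).** Let the $X_t$ be independent and uniform on $[0,t]$, and let GAUSS hold. The densities sum to infinity on $[0,\infty)$, so REC holds.

For each $k\ge2$, divide $[k,k^2)$ into intervals of length $1/l_k$. Take the integer $l_k$ so large that, with probability at least $1-1/k$, no interval contains two of $X_1,\dots,X_{k^2}$. Let $\Psi_k$ be the finite set of functions that vanish off $[k,k^2)$ and equal $+1$ on one half and $-1$ on the other half of each interval. Give the functions $\psi\in\bigcup_k\Psi_k$ continuous bumps $b_\psi:[0,1]\to[0,1]$, with maximum one and disjoint supports in $[1/2,1]$. On $\Theta=[0,1]$ put

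$$g(x,\theta)=\tfrac12\Big(\theta+\sum_\psi b_\psi(\theta)\psi(x)\Big).$$

For each $x$ the sum is finite, so RF holds. Each $\psi$ has mean zero under every $\mu_t$, so $D_n(\theta,\theta')\ge(\theta-\theta')^2/4$. By Theorem 2(b), $\hat\theta_n$ is strongly consistent.

Now let $\theta_0=0$ and $n=k^2$. Only $o_p(n)$ of the first $n$ regressors lie below $k$. With probability tending to one, some $\theta\ge1/2$ has $g(X_t,\theta)=(\theta+\operatorname{sign}U_t)/2$ for all the others. At this $\theta$,

$$\frac1n\sum_{t\le n}\big[(Y_t-g(X_t,\theta))^2-U_t^2\big]\le\tfrac12-\sqrt{2/\pi}+o_p(1).$$

The same criterion is at least $-|n^{-1}\sum_{t\le n}U_t|$ on $[0,1/2)$. Thus ordinary LS is inconsistent, and the ordinary uniform LLN fails.

### 3.3. A Lower Bound for All Estimators

**THEOREM 3.** *Suppose IND, NT, and GAUSS hold and NS($B$) fails. Then there are a set $A$, a constant $\eta\in(0,1]$, and functions $\xi$ and $\phi$ with $0\le\xi\le B$ such that the model*

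$$g(x,\theta)=\eta\,1_A(x)\cos\big(\xi(x)\theta+\phi(x)\big),\qquad\Theta=[0,1], \tag{3.1}$$

*satisfies RF, LIP($B$), and ID, and has the following property. For every estimator, the set of $\theta_0$ at which it converges in probability to $\theta_0$ has Lebesgue measure zero.*

**Comments.** 1. In (3.1), the LS summands are independent and have an envelope with bounded second moments. Hence they satisfy the pointwise strong LLN and the domination condition of [1]. Wu's sums grow linearly a.s. for every pair $\theta\ne\theta'$.

2. The LS summands also satisfy DC with $\omega(x,y)=B(x)y$ and $F=4+4|U_t|$. Weights as in Theorem 1 would give a consistent estimator. Thus, under NT, NS($B$) is necessary as well as sufficient for the conclusion of Theorem 1 in case (I).

3. Model (3.1) is a harmonic regression like that of Hannan [5], with rapidly growing frequencies. We choose these at random, as in Shannon's coding argument [12]. The second moment method in Step 3 follows [8, Theorem 3.1], with a different reference measure. The zero–one argument in Step 4 is borrowed from the theory of directed polymers [3].

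**Proof of Theorem 3.** Let $H=H_B$ and $S_k=\{2^k\le H<2^{k+1}\}$. Choose $A$ and $L$ with

$$\underline\mu(A)=c>0,\qquad \Lambda(A\cap\{H\le h\})\le Lh\quad\forall h\ge1 .$$

*Step 1: Cells.* Call $x$ an atom if $\Lambda\{x\}>0$. There are countably many atoms. By IND and NT, each has $\mu_t\{x\}>0$ for exactly one date $t=t(x)$. Each atom in $A$ forms a cell by itself.

On the rest of $A\cap S_k$, the measure $\Lambda$ is finite and atomless. Almost surely, this set is visited finitely often, at distinct points. Embed $\mathcal X$ in $[0,1]$ and use sufficiently short dyadic intervals. This divides the set into finitely many *diffuse* cells of $\Lambda$-measure at most $4^{-k}$, such that the probability that any of them is visited twice is at most $2^{-k}$. By the Borel–Cantelli lemma, almost surely there is $t_0<\infty$ such that

$$\text{the points }X_t\in A\text{ with }t>t_0\text{ lie in different cells.} \tag{3.2}$$

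Give a diffuse cell in $S_k$ the rank $r=2^k$, and give an atom $x\in A\cap S_k$ the rank $r=\min\{2^k,t(x)\}$. Let $N(h)$ be the total number of visits to cells of rank at most $h$. Then

$$EN(h)\le L_1h,\qquad L_1=2L+1. \tag{3.3}$$

By IND, the variance of $N(h)$ is at most its mean. Chebyshev's inequality and the Borel–Cantelli lemma along $h=2^l$ show that, almost surely, there is $N_0<\infty$ with

$$N(h)\le N_0+4L_1h\quad\forall h\ge0. \tag{3.4}$$

Put $\kappa=c^2/64$. Choose $\eta\in(0,1]$ so small that $b=e^{4\eta^2}-1$ satisfies $4L_1b/\kappa\le1/2$. For a cell $C$ of rank $r$, put $M_C=e^{\kappa(r-1)}$. Then $1\le M_C\le B$ on $C$.

Draw $\xi_C$ uniformly from $[0,M_C]$ and $\phi_C$ uniformly from $[0,2\pi)$, all independently and independently of $X$. Set $\xi=\xi_C$ and $\phi=\phi_C$ on $C$, and set both to zero off $A$. Every draw satisfies RF and LIP($B$). Write $E^\circ$ for expectation over the draw.

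*Step 2: Almost every draw satisfies ID.* Let $p_C=\bar\mu_n(C)$ and

$$f_C(\theta,\theta')=\big(\cos(\xi_C\theta+\phi_C)-\cos(\xi_C\theta'+\phi_C)\big)^2\in[0,4],$$

so that $D_n=\eta^2\sum_Cp_Cf_C$. For $|\theta-\theta'|\ge\delta$,

$$E^\circ f_C=1-E^\circ\cos\big(\xi_C(\theta-\theta')\big)\ge1-1/(M_C\delta).$$

By (3.3), the cells of rank at most $h$ have total weight tending to zero for each fixed $h$. Hence

$$\liminf_n\inf_{|\theta-\theta'|\ge\delta}\sum_Cp_CE^\circ f_C\ge c\quad\forall\delta>0. \tag{3.5}$$

Consider any group $G$ of cells with $M_C\le M$. Use a grid of spacing $1/\lceil nM\rceil$ in $[0,1]^2$, which has at most $9n^2M^2$ points. Moving to a nearest grid point changes each $f_C$ by at most $8/n$. The maximal inequality gives

$$E^\circ\sup_{\theta,\theta'}\Big|\sum_{C\in G}p_C(f_C-E^\circ f_C)\Big|\le\frac{16}n\sum_{C\in G}p_C+4\Big(\log(5nM)\sum_{C\in G}p_C^2\Big)^{1/2}. \tag{3.6}$$

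For the atoms with $t(x)\le n$, we have $\sum p_C^2\le1/n$ and may take $\log M=\kappa n$. The other atoms have weight zero. For the diffuse cells in $S_k$, we have $\sum p_C^2\le4^{-k}/n$ and may take $\log M=2^k$.

Let $W_n=\sup_{\theta,\theta'}|\sum_Cp_C(f_C-E^\circ f_C)|$. Adding (3.6) over these groups gives

$$\limsup_nE^\circ W_n\le4\sqrt\kappa=c/2.$$

Redrawing cell $C$ changes $W_n$ by at most $4p_C$, and $\sum_Cp_C^2\le1/n$. By the bounded differences inequality and the Borel–Cantelli lemma, $W_n-E^\circ W_n\to0$ for almost every draw. Together with (3.5), this gives ID, with lower limit at least $\eta^2c/2$.

*Step 3: A second moment bound.* Fix a regressor sequence $(x_t)$ that satisfies (3.2) and (3.4). Let $\pi_\psi$ be the $N(\eta\cos\psi,1)$ density, and let $\bar\pi$ be its average over $\psi\in[0,2\pi)$. Under the reference measure $P_*$, let the $Y_t$ be independent, with density $\bar\pi$ if $x_t\in A$ and standard normal otherwise. With $\psi_t(\theta)=\xi(x_t)\theta+\phi(x_t)$, the likelihood ratio of the first $n$ responses is

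$$\ell_n(\theta)=\prod_{t\le n,\ x_t\in A}\pi_{\psi_t(\theta)}(Y_t)/\bar\pi(Y_t).$$

Therefore

$$E_*\ell_n(\theta)\ell_n(\theta')=\prod_{t\le n,\ x_t\in A}J\big(\psi_t(\theta),\psi_t(\theta')\big),\qquad J(\psi,\psi')=\int\frac{\pi_\psi\pi_{\psi'}}{\bar\pi}.$$

The average of $J$ over two independent uniform angles is one. Also, $\int\pi_\psi^2/\pi_{\psi'}=\exp\{\eta^2(\cos\psi-\cos\psi')^2\}\le1+b$. Jensen's inequality gives $J(\psi,\psi)\le1+b$, and the Cauchy–Schwarz inequality then gives $J\le1+b$.

Let $\Delta=|\theta-\theta'|>0$ and $x_t\in C$. Modulo $2\pi$, the angle $\psi_t(\theta)$ is uniform and independent of $\xi_C$. The variable $\xi_C\Delta$ is uniform on $[0,M_C\Delta]$. Given that it falls in one of the complete periods of length $2\pi$, the two angles are independent and uniform modulo $2\pi$. The remaining event has probability at most $\min\{1,2\pi/(M_C\Delta)\}$. If $r_t$ is the rank of $C$, it follows that

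$$E^\circ J\big(\psi_t(\theta),\psi_t(\theta')\big)\le1+b\min\{1,e^{-\kappa(r_t-h_0)}\},\qquad h_0=1+\kappa^{-1}\log(2\pi/\Delta).$$

By (3.4),

$$\sum_{t:\,x_t\in A}\min\{1,e^{-\kappa(r_t-h_0)}\}=\int_0^\infty\kappa e^{-\kappa u}N(h_0+u)\,du\le N_0+4L_1(h_0+1/\kappa).$$

Bound each factor $J$ with $t\le t_0$ by $1+b$. By (3.2), the other factors are independent under $E^\circ$. Since $4L_1b/\kappa\le1/2$, we obtain

$$E^\circ E_*\ell_n(\theta)\ell_n(\theta')\le C_0\,|\theta-\theta'|^{-1/2},$$

where $C_0<\infty$ does not depend on $n$, $\theta$, or $\theta'$.

This bound is integrable on $[0,1]^2$. The process $\int_0^1\ell_n(\theta)\,d\theta$ is a $P_*$-martingale, so its second moment is nondecreasing. By monotone convergence, for almost every draw,

$$\sup_nE_*\Big(\int_0^1\ell_n(\theta)\,d\theta\Big)^2<\infty. \tag{3.7}$$

By Fubini's theorem and Step 2, we can fix one draw for which ID holds and (3.7) holds for almost every regressor sequence. This draw defines the model.

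*Step 4: Inconsistency.* For a Borel set $I\subset[0,1]$ of Lebesgue measure $|I|>0$, let $P_I$ be the distribution of the whole sample when $\theta_0$ is uniform on $I$.

Condition on a regressor sequence that satisfies (3.7). The martingale $|I|^{-1}\int_I\ell_n(\theta)\,d\theta$ is bounded in $L^2(P_*)$. Its limit therefore has mean one and is the conditional density of $P_I$ with respect to $P_*$.

For a fixed value of $Y_t$, the $t$th factor of $\ell_n(\theta)$ is bounded away from zero and infinity uniformly in $\theta$. Hence the event that the martingale tends to zero is a tail event. Its $P_*$-probability is less than one, so it is zero by Kolmogorov's zero–one law. Thus the conditional distribution is equivalent to $P_*$. Integrating over the regressors shows that all the measures $P_I$ are mutually absolutely continuous.

Let $\theta_n^*$ be any estimator. The set on which it is weakly consistent is Borel, because $E_\theta\min\{1,|\theta_n^*-\theta|\}$ is continuous in $\theta$. If this set had positive measure, it would contain disjoint compact sets $I$ and $I'$ of positive measure. By dominated convergence, the distance from $\theta_n^*$ to $I$ would tend to zero in $P_I$-probability, and hence in $P_{I'}$-probability. The distance to $I'$ would also tend to zero in $P_{I'}$-probability. This is impossible. ■

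### 3.4. The Exact Conditions

Lemma 1(a) and Theorems 2 and 3 together prove the main result.

**THEOREM 4.** *Suppose IND, NT, and GAUSS hold.*

*(a) NS($B$) ⇔ every model satisfying LIP($B$), RF, and ID has a weakly consistent estimator ⇔ $\hat\theta_n$ is strongly consistent in every such model.*

*(b) REC ⇔ every model satisfying BD, RF, and ID has a weakly consistent estimator ⇔ $\hat\theta_n$ is strongly consistent in every such model.*

**Comments.** 1. To allow functions $g_t$ and envelopes $B_t$ that depend on $t$, take $(t,X_t)$ as the regressor. Then NT is automatic, and by Lemma 1(b) the exact condition in part (a) is (1.2). For example, $B_t=e^{t/\log(t+1)}$ is permitted, while $B_t=e^{\epsilon t}$ is not permitted for any $\epsilon>0$.

2. Some restriction on ties is needed for necessity. Let a fixed design take the value 1 once, then 2 twice, then 3 three times, and so on. REC fails. With equal weights, however, $R(v)=O(n^{-1/4})$, so Lemma 3 gives consistency under BD, RF, and ID.

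3. If the $\mu_t$ have densities $f_t$ with respect to a $\sigma$-finite measure, then $\Lambda$ is $\sigma$-finite exactly on the subsets of $\{\sum_tf_t<\infty\}$, up to null sets. Hence REC is equivalent to $\underline\mu\{\sum_tf_t<\infty\}=0$. It always holds for identically distributed regressors, the case covered by the uniform LLN of Jennrich [7].

**Example 2 (drift).** Let the $X_t$ be independent $N(m_t,1)$, with $m_t=(a\log t)^{1/2}$ and $a>0$. TSE-1(b) fails for every $a$, since the distributions escape to infinity. Here $\sum_tf_t(x)$ is a positive multiple of $\sum_tt^{-a/2}e^{xm_t}$. It diverges for all $x$ if $a<2$, diverges for all $x\ge0$ if $a=2$, and converges for all $x$ if $a>2$. Since $P(X_t<0)\to0$, REC holds if and only if $a\le2$.

**Example 3 (growing dispersion).** Let $X_t=t^\alpha V_t$, with $V_t$ i.i.d. standard normal in $R^p$. Let $B(x)=\exp(|x|^\beta)$, where $\alpha,\beta>0$. Then

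$$\text{NS}(B)\iff \alpha p\le1\ \text{ or }\ \alpha\beta<1 .$$

If $\alpha p\le1$, the densities sum to infinity everywhere and REC holds. If $\alpha\beta<1$, then (1.2) holds. In the remaining case, for $u\ge1$,

$$\Lambda\{|x|\le u\}\le\sum_t\min\{1,C(u/t^\alpha)^p\}=O(u^{1/\alpha})=O(u^\beta),$$

so $R^p$ itself is $H_B$-sparse. Thus the restriction on the Lipschitz constants disappears entirely when $\alpha$ falls to $1/p$.

### 3.5. Dependent Regressors

The recurrence criterion survives under dependence, subject to mild side conditions.

**THEOREM 5.** *Let the $X_t$ be arbitrarily dependent.*

*(a) Suppose each set $A$ with $\Lambda(A)=\infty$ is visited infinitely often a.s. Then BD, RF, ID, ERR, & REC ⇒ $\hat\theta_n\to\theta_0$ a.s.*

*(b) Suppose the $\mu_t$ are atomless, NT and GAUSS hold, and REC fails. Then the conclusion of Theorem 3 holds for some $B$.*

**Proof of Theorem 5.** (a) The sets on which $\Lambda$ is $\sigma$-finite are closed under countable unions, so one of them, $A^*$, has maximal $\mu$-measure. Any set outside $A^*$ of positive $\mu$-measure has infinite $\Lambda$-measure, and so is visited infinitely often a.s.

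Fix $i$. By ID and REC, there is $c_i\in(0,4]$ such that, for every $\epsilon\in(0,1)$, some $n$ satisfies $\bar\mu_n(A^*)<\epsilon$ and $D_n(\theta,\theta')\ge c_i$ whenever $d(\theta,\theta')\ge1/i$.

By BD, the uniformly continuous functions on $\Theta$ form a separable space in the supremum norm. Hence there are finitely many disjoint sets $C$ outside $A^*$, each of positive $\bar\mu_n$-measure and with total $\bar\mu_n$-measure above $1-\epsilon$, on each of which $g(x,\cdot)$ varies by at most $\epsilon$ in that norm. Put weight $\bar\mu_n(C)/N$ on each of the first $N$ visits to $C$. The resulting vector satisfies

$$1-\epsilon<\sum_tv_t\le1,\qquad\Gamma_i(v)\ge c_i-12\epsilon,\qquad R(v)\le\epsilon+N^{-1/2}.$$

For small $\epsilon$ and large $N$, its normalization is $i$-good. Apply Lemma 3, which does not require IND.

(b) Take a set $A$ that violates REC. Define $H$ as in (2.1), and let $B=e^{H-1}$. The proof of Theorem 3 used IND only to treat atoms, which are now absent, and to obtain (3.4). By (2.1), $\sum_t1(X_t\in A)/H(X_t)<\infty$ a.s. Dominated convergence then gives

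$$N(h)\le\#\{t:X_t\in A,\ H(X_t)<2h\}=o(h)\quad\text{a.s.}$$

These counts are finite, so (3.4) still holds. ■

**Comment.** Let $X_t$ be a standard Gaussian random walk in $R^p$. For $p\le2$ the walk is Harris recurrent: each set of positive Lebesgue measure is visited infinitely often a.s. Part (a) then applies. For $p\ge3$, $\Lambda$ is finite on bounded sets, and part (b) applies. Under GAUSS, therefore, BD, RF, and ID guarantee a consistent estimator if and only if $p\le2$.

We have not determined the exact condition for a prescribed envelope $B$ when the regressors are dependent, and the results give no rates of convergence.
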